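\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{{\rm var}}
\begin{document}
\title[A Complete Class Theorem for Correlated Copies]
{A Complete Class Theorem for Correlated Copies of a Drifted Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several copies of a drifted process are observed, and only bounds on their integrated covariances are known. This paper determines all the quadratic risk bounds that can be guaranteed for the drift $b_0$: every estimator is dominated in worst-case risk, at all drifts simultaneously and with constant one, by a single affine estimator. The proof constructs, for any finitely supported prior and any noise level, an unbiased homoscedastic observation with an affine posterior mean. For the derivative $b_0'$, the exact minimax risk is obtained, and adaptation to the smoothness is shown to be impossible. Local and asymptotic versions of these results hold even when each copy is known to be a (fractional) Brownian motion.
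\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{s_intro}
Consider $T>0$, $N\in\mathbb N^*$, and the observations
\begin{equation}\label{model}
X_t^i=b_0(t)+Z_t^i\textrm{ $;$ }(i,t)\in\{1,\dots,N\}\times[0,T],
\end{equation}
where the continuous function $b_0$ is unknown, and $Z^1,\dots,Z^N$ are identically distributed, centered, square-integrable continuous processes starting from $0$. Since $b_0(0)$ is observed, we take $b_0(0)=0$. All that is known about the dependence is that
\begin{equation}\label{condition}
\left|\int_0^T\E(Z_s^iZ_s^k)ds\right|\leqslant\Gamma^{i,k}\textrm{ $;$ }\forall i,k\in\{1,\dots,N\},
\end{equation}
where $\Gamma$ is a symmetric matrix with nonnegative entries and a positive diagonal.

This model is due to Marie \cite{MARIE25}, who derives it from linear (fractional) diffusions, from an interacting particle system, and from one long trajectory of a drifted fractional Brownian motion. He bounds the $\mathbb L^2$-risk of the empirical mean $\overline X$ by $\mathfrak R_N=N^{-2}\sum_{i,k}\Gamma^{i,k}$ and, under a pointwise version of (\ref{condition}), he bounds the risk of a projection estimator of $b_0'$. Both estimators are linear. His only nonlinear estimator, obtained by model selection, is studied under much stronger assumptions: the copies are jointly Gaussian, with a covariance of the form $\Gamma_\star^{i,k}R(s,t)$. This raises the following question.
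\begin{quote}
{\it If any estimator may be used, which risk bounds follow from (\ref{condition}) alone?}
\end{quote}

Let $\mathcal X$ be the space of continuous functions on $[0,T]$ vanishing at $0$, and let $\mathcal P(\Gamma)$ be the set of all laws of $(Z^1,\dots,Z^N)$ allowed above. An estimator is a measurable map $\widetilde b:\mathcal X^N\to\mathbb L^2$, and the best risk bound it satisfies under (\ref{condition}) is the function
\begin{displaymath}
\mathcal R(\widetilde b,b)=\sup_{P\in\mathcal P(\Gamma)}\E_P(\|\widetilde b(b+Z^1,\dots,b+Z^N)-b\|^2)\textrm{ $;$ }b\in\mathcal X.
\end{displaymath}
No supremum is taken over $b$. So, oracle inequalities, adaptive rates, and improvements of Stein's type (see Privault and R\'eveillac \cite{PR08} for Gaussian processes) are all statements about this function.

Theorem \ref{main} answers the question. There is a number $\rho\in(0,\mathfrak R_N]$, computed from $\Gamma$ by a semidefinite program, such that a function $f$ satisfies $\mathcal R(\widetilde b,\cdot)\leqslant f$ for some estimator $\widetilde b$ if and only if there exist $c\in[0,1]$ and $g\in\mathbb L^2$ such that
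\begin{displaymath}
f(b)\geqslant c^2\rho+(1-c)^2\|b-g\|^2\textrm{ $;$ }\forall b\in\mathcal X.
\end{displaymath}
The right-hand side is the risk of a weighted mean of the $X^i$'s shrunk towards $g$ by a fixed factor. This has consequences for $b_0'$. When $b_0'$ has Sobolev smoothness $\beta$, the minimax rate is $\rho^{\beta/(\beta+1)}$, which improves on the rate $\mathfrak R_N^{2\beta/(2\beta+3)}$ of \cite{MARIE25}, Remark 4.4. Moreover, an estimator reaching this rate converges no faster at $b_0=0$, so no model selection procedure can adapt to $\beta$. This remains true when every $Z^i$ is known to be a Brownian motion. All these lower bounds are for the worst dependence allowed by (\ref{condition}), and they do not apply to copies known to be independent.

\medskip
The earlier optimality results that we know for linear estimators under second-moment assumptions are of three kinds. First, one may restrict the competitors to be linear or unbiased, as in the Gauss--Markov theorem (see Hansen \cite{HANSEN22}, and P\"otscher and Preinerstorfer \cite{PP24}). Second, one may take a supremum over the parameter. This goes back to Hodges and Lehmann \cite{HL50}, and the works closest to ours are those of Krivosheev \cite{KRIVOSHEEV21} and Osipenko \cite{OSIPENKO24}. They also take the worst case over centered noises, with a variance bound on each coordinate, and they prove that a linear method is exactly minimax on an ellipsoid. Third, one may average over a prior whose first two moments are given. The best affine rule is then the credibility estimator of B\"uhlmann \cite{BUHLMANN67}, and it is minimax when both the prior and the noise are chosen adversarially (see Blier-Wong \cite{BW26} for recent extensions). None of these results compares the whole risk function of an arbitrary estimator with that of an affine one.

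For such a comparison, the prior can no longer be chosen: the noise must make the credibility estimator exactly Bayes for an \emph{arbitrary} finitely supported prior. An affine posterior mean is usually exceptional. In exponential families it essentially characterizes conjugate priors (Diaconis and Ylvisaker \cite{DY79}), and with independent additive noise it requires the characteristic functions of the prior and of the noise to be powers of each other (Akyol et al. \cite{AVR12}). Theorem \ref{noise}, the main step of the paper, shows that it can always be achieved if the law of the noise depends on the parameter, even though the mean and the variance of the noise must not.

\medskip
Section \ref{s_level} defines $\rho$. Section \ref{s_noise} constructs the least favorable noises and turns them into correlated copies. Section \ref{s_risk} contains the results on $b_0$, on $b_0'$, and on copies of a given Gaussian process.

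\medskip\noindent
{\bf Notations:}
\begin{enumerate}
\item $\mathbb L^2=\mathbb L^2([0,T],dt)$, with inner product $\langle.,.\rangle$ and norm $\|.\|$.
\item A random variable is \emph{simple} if it takes finitely many values, and $\var(B)=\E(\|B-\E(B)\|^2)$.
\item $\one=(1,\dots,1)^\top\in\mathbb R^N$, and $C\succeq D$ means that $C-D$ is positive semidefinite.
\item The \emph{minimax theorem} is the following case of Sion \cite{SION58}: the infimum and the supremum of a continuous convex-concave function on a product of convex sets commute when one of the two sets is compact.
\end{enumerate}

\section{Preliminaries on the effective noise level}\label{s_level}
Let $\mathcal C$ be the compact convex set of the matrices $C\succeq0$ with a constant diagonal such that $|C^{i,k}|\leqslant\Gamma^{i,k}$ for all $i,k$. For every law in $\mathcal P(\Gamma)$, the matrix $(\E\langle Z^i,Z^k\rangle)_{i,k}$ belongs to $\mathcal C$. Conversely, every $C\in\mathcal C$ is obtained by taking $Z^i=G^ih$, where $G\sim\mathcal N(0,C)$, $h\in\mathcal X$ and $\|h\|=1$.

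\begin{definition}\label{level}
The effective noise level is
\begin{displaymath}
\rho=\max\{r\geqslant0:C\succeq r\one\one^\top\textrm{ for some }C\in\mathcal C\}.
\end{displaymath}
We fix a matrix $K\succeq0$ such that $\rho\one\one^\top+K\in\mathcal C$.
\end{definition}
\noindent
Thus, $\rho$ is the largest variance of a common noise compatible with (\ref{condition}).

\begin{proposition}\label{weights}
There exists a probability vector $w\in\mathbb R^N$ such that
\begin{displaymath}
\max_{C\in\mathcal C}w^\top Cw=\min_{x:\one^\top x=1}\,\max_{C\in\mathcal C}x^\top Cx=\rho.
\end{displaymath}
Moreover,
\begin{equation}\label{level_bounds}
\left(\frac1N\min_i\Gamma^{i,i}\right)\vee\min_{i,k}\Gamma^{i,k}\leqslant\rho\leqslant\mathfrak R_N.
\end{equation}
\end{proposition}

\begin{proof}
Set $q(x)=\max_{C\in\mathcal C}x^\top Cx$. By homogeneity, for every $C\succeq0$,
\begin{displaymath}
\inf_{\one^\top x=1}x^\top Cx=\max\{r\geqslant 0:C\succeq r\one\one^\top\},
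\end{displaymath}
and then $\inf_{\one^\top x=1}q(x)=\rho$ by the minimax theorem. The set $\mathcal C$ is invariant under conjugation by diagonal sign matrices, so $q(x)=q(|x|)$, where $|x|=(|x_i|)_i$. If $\one^\top x=1$, then $\one^\top|x|\geqslant1$, and replacing $x$ by $|x|/\one^\top|x|$ does not increase $q$. Hence, the infimum is reached on the simplex. Finally, $\rho\leqslant q(\one/N)\leqslant\mathfrak R_N$, and the lower bounds come from $C=(\min_i\Gamma^{i,i})I$ and $C=(\min_{i,k}\Gamma^{i,k})\one\one^\top$.
\end{proof}
\noindent
{\bf Notation.} From now on, $\overline X_w=\sum_iw_iX^i$. By Proposition \ref{weights},
\begin{equation}\label{weighted_risk}
\E(\overline X_w)=b_0\quad{\rm and}\quad\sup_{P\in\mathcal P(\Gamma)}\E_P(\|\overline X_w-b_0\|^2)=\rho.
\end{equation}

\begin{example}\label{examples}
Let us compare $\rho$ and $\mathfrak R_N$.
\begin{enumerate}
\item If $\Gamma\succeq0$ has a constant diagonal and constant row sums, then $\Gamma\in\mathcal C$ and $\Gamma\succeq\mathfrak R_N\one\one^\top$. So, $\rho=\mathfrak R_N$ and one may take $\overline X_w=\overline X$. This covers $\Gamma=\sigma^2I$, and the matrix of the particle system in \cite{MARIE25}, Proposition 3.1.
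\item For the matrix of the long-time observation scheme in \cite{MARIE25}, Proposition 3.2, with $H>1/2$ and a gap $\Delta\geqslant T$, (\ref{level_bounds}) gives $\rho\asymp\mathfrak R_N\asymp N^{-1}+(\Delta N)^{2H-2}$.
\item Assume that the copies form $n$ clusters, with $\Gamma^{i,k}=\sigma^2$ within a cluster and $\Gamma^{i,k}=0$ otherwise. Then $\rho=\sigma^2/n$, whereas $\mathfrak R_N\geqslant\sigma^2/4$ as soon as one cluster contains half of the copies.
\end{enumerate}
\end{example}

\section{Least favorable noises in Model (\ref{model})}\label{s_noise}

\subsection{From an arbitrary prior to an affine posterior mean}

\begin{definition}\label{pair}
A pair $(B,Y)$ of simple $\mathbb L^2$-valued random variables has level $r\geqslant0$ if
\begin{displaymath}
\E(Y|B)=B\quad\textrm{and}\quad\E(\|Y-B\|^2|B)=r.
\end{displaymath}
\end{definition}
\noindent
It is essential that the second equality holds conditionally on $B$, because (\ref{condition}) has to be satisfied for each value of the drift.

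\begin{theorem}\label{noise}
Let $B$ be a simple $\mathbb L^2$-valued random variable with $v=\var(B)>0$. Consider $r\geqslant0$ and $c=v/(v+r)$. On an extension of the probability space, there exists $Y$, with values in the linear span of those of $B$, such that $(B,Y)$ has level $r$ and
\begin{displaymath}
\E(B|Y)=cY+(1-c)\E(B).
\end{displaymath}
In particular, $\E(\|B-\E(B|Y)\|^2)=rv/(r+v)$.
\end{theorem}

\begin{proof}
The last equality follows from the others, since $c^2r+(1-c)^2v=rv/(r+v)$. By translation, assume that $\E(B)=0$. Let $b_1,\dots,b_n$ be the distinct values of $B$, with probabilities $\pi_1,\dots,\pi_n>0$, and set $d_{j,\ell}=\|b_j-b_\ell\|^2$. The observation will mix $B$ with an independent copy of $B$. Step 1 shares the resulting variance evenly between the values of $B$, Step 2 treats $c\geqslant1/2$, and Step 3 treats the general case.

\medskip\noindent
{\bf Step 1.} Let $\mathcal A$ be the set of the arrays $\alpha\in[0,1]^{n\times n}$ such that $\alpha_{j,\ell}+\alpha_{\ell,j}=1$ for all $j,\ell$. We claim that some $\alpha\in\mathcal A$ satisfies
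\begin{equation}\label{balance}
\sum_{\ell=1}^n\pi_\ell\alpha_{j,\ell}d_{j,\ell}=v\textrm{ $;$ }\forall j\in\{1,\dots,n\}.
\end{equation}
This is a fractional version of the problem of orienting a graph with prescribed degrees (see Hakimi \cite{HAKIMI65}). The image of $\mathcal A$ under $\alpha\mapsto(\sum_\ell\pi_j\pi_\ell\alpha_{j,\ell}d_{j,\ell})_j$ is compact and convex, and its support function is the left-hand side of (\ref{support}) below. So, it contains $(v\pi_j)_j$ as soon as
\begin{equation}\label{support}
\frac12\sum_{j,\ell}\pi_j\pi_\ell d_{j,\ell}(s_j\vee s_\ell)\geqslant v\sum_j\pi_js_j\textrm{ $;$ }\forall s\in\mathbb R^n.
\end{equation}
For every $I\subset\{1,\dots,n\}$, with $\pi(I)=\sum_{j\in I}\pi_j$,
\begin{equation}\label{subsets}
\frac12\sum_{j,\ell\in I}\pi_j\pi_\ell d_{j,\ell}
=\pi(I)\sum_{j\in I}\pi_j\|b_j\|^2-\Big\|\sum_{j\in I}\pi_jb_j\Big\|^2\leqslant v\pi(I),
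\end{equation}
and equality holds for $I=\{1,\dots,n\}$. Set $u_j=\max_\ell s_\ell-s_j$. Applying (\ref{subsets}) to $I=\{j:u_j>t\}$ and integrating over $t>0$,
\begin{displaymath}
\frac12\sum_{j,\ell}\pi_j\pi_\ell d_{j,\ell}(u_j\wedge u_\ell)\leqslant v\sum_j\pi_ju_j.
\end{displaymath}
Together with the equality case of (\ref{subsets}), this gives (\ref{support}), and then (\ref{balance}).

\medskip\noindent
{\bf Step 2.} Assume that $c\in[1/2,1]$. Write $B=b_J$, and let $J'$ be an independent copy of $J$. Given $(J,J')=(j,\ell)$, draw a label $\Lambda=(\Lambda_1,\Lambda_2)$ and a weight $W$ as follows:
\begin{displaymath}
(\Lambda,W)=\left\{
\begin{array}{ll}
((j,\ell),\,c) & \textrm{with probability }\alpha_{\ell,j},\\
((\ell,j),\,1-c) & \textrm{with probability }\alpha_{j,\ell}(1-c)/c,\\
((j,j),\,1) & \textrm{with probability }\alpha_{j,\ell}(2c-1)/c.
\end{array}\right.
\end{displaymath}
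These probabilities are nonnegative and sum to $1$. In the three cases,
\begin{displaymath}
U:=cb_{\Lambda_1}+(1-c)b_{\Lambda_2}=Wb_J+(1-W)b_{J'},
\end{displaymath}
and we take $Y=U/c$.

First, if $\Lambda=(j,j)$, then $J=j$. If $\Lambda=(j,\ell)$ with $j\neq\ell$, then $J\in\{j,\ell\}$, and
\begin{displaymath}
\mathbb P(\Lambda=(j,\ell),J=j)=\pi_j\pi_\ell\alpha_{\ell,j},\qquad
\mathbb P(\Lambda=(j,\ell),J=\ell)=\pi_j\pi_\ell\alpha_{\ell,j}\frac{1-c}{c}.
\end{displaymath}
So, $\E(B|\Lambda)=U$. Since $U$ is a function of $\Lambda$, $\E(B|Y)=cY$.

Now, a direct computation gives
\begin{displaymath}
\E(W|J,J')=c\quad{\rm and}\quad\E((W-c)^2|J,J')=(1-c)(2c-1)\alpha_{J,J'}.
\end{displaymath}
Moreover, $U-cB=(1-c)b_{J'}+(W-c)(b_J-b_{J'})$. Thus, $\E(U-cB|J)=0$ and, by (\ref{balance}),
\begin{displaymath}
\E(\|U-cB\|^2|J)=(1-c)^2v+(1-c)(2c-1)v=c(1-c)v=c^2r.
\end{displaymath}
Therefore, $(B,Y)$ has level $r$.

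\medskip\noindent
{\bf Step 3 (conclusion).} For any $c\in(0,1]$, the integer $m=\lfloor1/c\rfloor$ satisfies $mc\in(1/2,1]$. We combine Step 2 with the classical example of a sum of independent copies (see \cite{AVR12}). Let $B_1=B,B_2,\dots,B_m$ be i.i.d., and set $S=B_1+\dots+B_m$. Since $\var(S)=mv$, Step 2 provides $Y$ such that $(S,Y)$ has level $v/c-mv$ and $\E(S|Y)=mcY$. Draw $Y$ conditionally independently of $(B_1,\dots,B_m)$ given $S$. Then, $\E(Y|B)=B$,
\begin{displaymath}
\E(\|Y-B\|^2|B)=\frac vc-mv+(m-1)v=r,
\end{displaymath}
and $\E(B|S,Y)=\E(B|S)=S/m$, leading to $\E(B|Y)=cY$.
\end{proof}

\subsection{From one noisy observation to correlated copies}
For a target $\psi$, defined on a subset of $\mathcal X$ with values in $\mathbb L^2$, let $\mathcal R^\psi(\widetilde b,b)$ be defined as $\mathcal R(\widetilde b,b)$ with the loss $\|\widetilde b-\psi(b)\|^2$. Only $\psi(b)=b$ and $\psi(b)=b'$ will be used. In this section, $B$ and $Y$ are $\mathcal X$-valued and $\psi(B)$ is well defined.

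\begin{proposition}\label{copies}
If $(B,Y)$ has level $\rho$, then every estimator $\widetilde b$ satisfies
\begin{displaymath}
\E(\mathcal R^\psi(\widetilde b,B))\geqslant\E(\|\psi(B)-\E(\psi(B)|Y)\|^2).
\end{displaymath}
\end{proposition}

\begin{proof}
Take any $h\in\mathcal X$ with $\|h\|=1$, and $G\sim\mathcal N(0,K)$ independent of $(B,Y)$. Set $X^i=Y+G^ih$. Given $B=b$, the processes $Z^i=X^i-b$ are centered, they have the same law because $K$ has a constant diagonal, and $\E(\langle Z^i,Z^k\rangle|B=b)=\rho+K^{i,k}$. So, their joint law belongs to $\mathcal P(\Gamma)$, and
\begin{displaymath}
\E(\mathcal R^\psi(\widetilde b,B))\geqslant\E(\|\widetilde b(X^1,\dots,X^N)-\psi(B)\|^2).
\end{displaymath}
To conclude, note that $\widetilde b(X^1,\dots,X^N)$ is a function of $(Y,G)$, and that $\E(\psi(B)|Y,G)=\E(\psi(B)|Y)$.
\end{proof}

In this construction, the common law of the copies is chosen freely. A small noise can also be hidden in copies with a prescribed law. Let $Z$ be a centered $\mathcal X$-valued Gaussian process, with Cameron--Martin space $(\mathcal H,\|.\|_{\mathcal H})$, and assume that
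\begin{equation}\label{diagonal}
\Gamma^{i,i}=\sigma^2:=\E(\|Z\|^2)>0\textrm{ $;$ }\forall i\in\{1,\dots,N\}.
\end{equation}
Let $\mathcal R_Z^\psi\leqslant\mathcal R^\psi$ be the risk obtained by keeping only those $P\in\mathcal P(\Gamma)$ under which every $Z^i$ has the law of $Z$.

\begin{proposition}\label{Gaussian_copies}
Consider $s\in(0,1)$ and a pair $(B,Y)$ of level $(1-s)\rho$. Assume that $Y-B$ takes its values in a $d$-dimensional subspace $V$ of $\mathcal H$, and that $\|Y-B\|_{\mathcal H}\leqslant A$. Then, every estimator $\widetilde b$ satisfies
\begin{displaymath}
\E(\mathcal R_Z^\psi(\widetilde b,B))\geqslant p\,\E(\|\psi(B)-\E(\psi(B)|Y)\|^2)
\quad\textrm{with}\quad p=(1-s)^{\frac d2}e^{-\frac{A^2}{2s}}.
\end{displaymath}
\end{proposition}

\begin{proof}
Let $(f_1,\dots,f_d)$ be an $\mathcal H$-orthonormal basis of $V$. Write $Z=\sum_\ell\zeta_\ell f_\ell+Z^\perp$, where $\zeta\sim\mathcal N(0,I_d)$ is independent of the centered Gaussian process $Z^\perp$. Let $\eta$ be independent of $(B,Y)$, with the law of $\sqrt{1-s}\sum_\ell\zeta_\ell f_\ell+Z^\perp$.

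First, for $x\in\mathbb R^d$, the density of $\mathcal N(x,(1-s)I_d)$ with respect to $\mathcal N(0,I_d)$ is
\begin{displaymath}
z\longmapsto(1-s)^{-\frac d2}\exp\left(\frac{|z|^2}{2}-\frac{|z-x|^2}{2(1-s)}\right).
\end{displaymath}
It is maximal at $z=x/s$, where it equals $(1-s)^{-d/2}e^{|x|^2/(2s)}$. So, the law $\mu_b$ of $Y-b+\eta$ given $B=b$ satisfies $p\mu_b\leqslant{\rm Law}(Z)$, and
\begin{displaymath}
\nu_b=\frac{{\rm Law}(Z)-p\mu_b}{1-p}
\end{displaymath}
is a square-integrable probability measure on $\mathcal X$. It is centered because $Z$ and $\mu_b$ are.

Now, $\tau:=\E(\|\eta\|^2)\geqslant(1-s)\sigma^2\geqslant(1-s)K^{i,i}$. Hence, $Q=(1-s)K/\tau+uI$ is a correlation matrix for some $u\geqslant0$. Applying $Q^{1/2}$ to a vector of independent copies of $\eta$ gives copies $\eta^1,\dots,\eta^N$ of $\eta$, jointly independent of $(B,Y)$, such that $\E\langle\eta^i,\eta^k\rangle=(1-s)K^{i,k}$ for $i\neq k$.

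Finally, toss an independent coin. With probability $p$, set $X^i=Y+\eta^i$ for every $i$. Otherwise, let $X^1-B,\dots,X^N-B$ be i.i.d. with law $\nu_B$, conditionally on $B$. Given $B=b$, each $Z^i=X^i-b$ has the law $p\mu_b+(1-p)\nu_b={\rm Law}(Z)$ and, for $i\neq k$,
\begin{displaymath}
|\E(\langle Z^i,Z^k\rangle|B=b)|=p(1-s)|\rho+K^{i,k}|\leqslant\Gamma^{i,k}.
\end{displaymath}
It remains to keep only the loss incurred on the first outcome of the coin, and to conclude as for Proposition \ref{copies}.
\end{proof}

\section{Attainable risk bounds for $b_0$ and $b_0'$}\label{s_risk}

\subsection{Estimators of $b_0$}
For $c\in[0,1]$ and $g\in\mathbb L^2$, consider $\widehat b_{c,g}=c\overline X_w+(1-c)g$. By (\ref{weighted_risk}),
\begin{equation}\label{affine_risk}
\mathcal R(\widehat b_{c,g},b)=c^2\rho+(1-c)^2\|b-g\|^2.
\end{equation}
The following lemma adapts the usual compactness argument behind complete class theorems (see Wald \cite{WALD50}).

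\begin{lemma}\label{separation}
Consider $\mathcal S\subset\mathbb L^2$, $r>0$ and $f:\mathcal S\to[0,\infty]$. Assume that, for every simple $\mathcal S$-valued random variable $B$,
\begin{displaymath}
\E(f(B))\geqslant\frac{r\,\var(B)}{r+\var(B)}.
\end{displaymath}
Then, there exist $c\in[0,1]$ and $g\in\mathbb L^2$ such that $f(b)\geqslant c^2r+(1-c)^2\|b-g\|^2$ for every $b\in\mathcal S$.
\end{lemma}

\begin{proof}
Discard the points where $f=\infty$. If none is left, there is nothing to prove. For $b\in\mathcal S$, the function $q_b(c,u)=c^2r+\|(1-c)b-u\|^2$ is convex and continuous on $[0,1]\times\mathbb L^2$. So, $\{q_b\leqslant f(b)\}$ is closed, convex and bounded, hence weakly compact.

Consider $b_1,\dots,b_n\in\mathcal S$ and $D=[0,1]\times{\rm conv}\{0,b_1,\dots,b_n\}$. If $B$ has the law $\sum_j\pi_j\delta_{b_j}$ and the variance $v$, the point $(c,u)\in D$ defined by $c=v/(v+r)$ and $u=(1-c)\E(B)$ satisfies
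\begin{displaymath}
\sum_j\pi_jq_{b_j}(c,u)=\frac{rv}{r+v}\leqslant\sum_j\pi_jf(b_j).
\end{displaymath}
By the minimax theorem, $\min_D\max_j(q_{b_j}-f(b_j))\leqslant0$. Thus, the sets $\{q_b\leqslant f(b)\}$ have the finite intersection property, and then a common point $(c,u)$. If $c<1$, take $g=u/(1-c)$. If $c=1$, then $f\geqslant r$ and any $g$ is suitable.
\end{proof}

\begin{theorem}\label{main}
For every estimator $\widetilde b$, there exist $c\in[0,1]$ and $g\in\mathbb L^2$ such that
\begin{displaymath}
\mathcal R(\widehat b_{c,g},b)\leqslant\mathcal R(\widetilde b,b)\textrm{ $;$ }\forall b\in\mathcal X.
\end{displaymath}
Moreover, every $\widehat b_{c,g}$ is admissible: if $\mathcal R(\widetilde b,\cdot)\leqslant\mathcal R(\widehat b_{c,g},\cdot)$ on $\mathcal X$, then these two functions are equal.
\end{theorem}

\begin{proof}
By Theorem \ref{noise} and Proposition \ref{copies}, $f=\mathcal R(\widetilde b,\cdot)$ satisfies the assumption of Lemma \ref{separation} with $\mathcal S=\mathcal X$ and $r=\rho$, the case $\var(B)=0$ being trivial. With (\ref{affine_risk}), this proves the first assertion.

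Now, assume that $\mathcal R(\widetilde b,\cdot)\leqslant\mathcal R(\widehat b_{c,g},\cdot)$, and let $(c_1,g_1)$ be associated with $\widetilde b$ by the first assertion. Since $\mathcal X$ is dense in $\mathbb L^2$,
\begin{displaymath}
c_1^2\rho+(1-c_1)^2\|b-g_1\|^2\leqslant c^2\rho+(1-c)^2\|b-g\|^2\textrm{ $;$ }\forall b\in\mathbb L^2.
\end{displaymath}
Letting $\|b\|\to\infty$ gives $c_1\geqslant c$. Then, taking $b=g$ gives $c_1=c$ and $(1-c)(g-g_1)=0$. So, the three risk functions coincide.
\end{proof}

\begin{corollary}\label{consequences}
\hfill
\begin{enumerate}
\item If $\mathcal R(\widetilde b,b_n)={\rm o}(\|b_n\|^2)$ along one sequence such that $\|b_n\|\to\infty$, then $\mathcal R(\widetilde b,b)\geqslant\rho=\mathcal R(\overline X_w,b)$ for every $b\in\mathcal X$.
\item Let $\mathcal B\subset\mathcal X$ be nonempty and bounded in $\mathbb L^2$, with radius $R=\inf_{g\in\mathbb L^2}\sup_{b\in\mathcal B}\|b-g\|$. Then,
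\begin{displaymath}
\inf_{\widetilde b}\sup_{b\in\mathcal B}\mathcal R(\widetilde b,b)=\frac{\rho R^2}{\rho+R^2}.
\end{displaymath}
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), the assumption forces $c=1$ in Theorem \ref{main}. In (2), Theorem \ref{main} shows that the left-hand side equals $\min_{c\in[0,1]}\{c^2\rho+(1-c)^2R^2\}$.
\end{proof}

\begin{remark}
Corollary \ref{consequences}.(1) is a Gauss--Markov theorem in which linearity and unbiasedness are replaced by a growth condition on the risk. In Example \ref{examples}.(1), it shows that the bound $\mathfrak R_N$ of \cite{MARIE25}, Proposition 4.1 cannot be improved at a single drift without making the risk unbounded. By Corollary \ref{consequences}.(2), smoothness, sparsity and shape constraints matter only through the radius of the class. In particular, on a fixed bounded class with at least two elements, the minimax risk tends to $0$ with $N^{-1}$ if and only if $\rho$ does.
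\end{remark}

\subsection{Estimators of $b_0'$}
Here $b_0\in C^1([0,T];\mathbb R)$, and $\mathcal R'$ denotes $\mathcal R^\psi$ for $\psi(b)=b'$. For $j\in\mathbb N^*$, consider
\begin{displaymath}
\omega_j=\Big(j-\frac12\Big)\frac\pi T,\quad e_j=\sqrt{\frac2T}\sin(\omega_j\cdot)\quad{\rm and}\quad\varphi_j=\sqrt{\frac2T}\cos(\omega_j\cdot).
\end{displaymath}
Both $(e_j)$ and $(\varphi_j)$ are orthonormal bases of $\mathbb L^2$. Since $b_0(0)=\varphi_j(T)=0$, an integration by parts gives $\langle b_0',\varphi_j\rangle=\omega_j\langle b_0,e_j\rangle$. For a positive sequence $a=(a_j)$ such that $a_j\omega_j\to0$, consider the ellipsoid
\begin{displaymath}
\mathcal B(a)=\Big\{b\in\mathcal X\cap C^1([0,T];\mathbb R):\sum_ja_j^{-2}\langle b,e_j\rangle^2\leqslant1\Big\}.
\end{displaymath}
Following the idea of approximating differentiation by an operator of prescribed norm (Stechkin \cite{STECHKIN67}, Subbotin and Taikov \cite{ST68}), set
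\begin{displaymath}
\widehat d_\lambda=\sum_{j\geqslant1}(\omega_j\wedge\lambda)\langle\overline X_w,e_j\rangle\varphi_j\textrm{ $;$ }\lambda\geqslant0.
\end{displaymath}
The operator applied to $\overline X_w$ has norm $\lambda$, and the squared bias is $\sum_j(\omega_j-\lambda)_+^2\langle b_0,e_j\rangle^2$. So, by (\ref{weighted_risk}), $\mathcal R'(\widehat d_\lambda,0)\leqslant\lambda^2\rho$ and
\begin{equation}\label{upper}
\sup_{b\in\mathcal B(a)}\mathcal R'(\widehat d_\lambda,b)\leqslant\Phi_a(\lambda):=\max_{j\geqslant1}\Phi_{a,j}(\lambda),
\quad{\rm where}\quad\Phi_{a,j}(\lambda)=\lambda^2\rho+a_j^2(\omega_j-\lambda)_+^2.
\end{equation}
Since $\omega_j\to\infty$ and $a_j\omega_j\to0$, only finitely many indices contribute to the maximum on a bounded interval. Thus, $\Phi_a$ is strictly convex with a negative right derivative at $0$, and it has a unique minimizer $\lambda_a>0$.

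\begin{theorem}\label{derivative}
For every ellipsoid $\mathcal B(a)$,
\begin{equation}\label{minimax}
\inf_{\widetilde d}\sup_{b\in\mathcal B(a)}\mathcal R'(\widetilde d,b)=\Phi_a(\lambda_a).
\end{equation}
Moreover, let $\widetilde d$ be an estimator with a finite risk at $0$, and define $\lambda\geqslant0$ by $\mathcal R'(\widetilde d,0)=\lambda^2\rho$. Then, for all ellipsoids $\mathcal B(a)$ simultaneously,
\begin{equation}\label{simultaneous}
\sup_{b\in\mathcal B(a)}\mathcal R'(\widehat d_\lambda,b)\leqslant2\sup_{b\in\mathcal B(a)}\mathcal R'(\widetilde d,b),
\end{equation}
and the factor $2$ can be removed whenever $\lambda\leqslant\lambda_a$.
\end{theorem}

\begin{proof}
{\bf Step 1.} The upper bound in (\ref{minimax}) is (\ref{upper}). For the lower bound we use a prior with random signs, as in \cite{OSIPENKO24}. Let $\mathcal J$ be the finite set of the indices reaching the maximum in $\Phi_a(\lambda_a)$, and note that $\omega_j>\lambda_a$ for $j\in\mathcal J$. Since $0$ is a subgradient of $\Phi_a$ at $\lambda_a$, there is a probability vector $(p_j)_{j\in\mathcal J}$ such that
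\begin{equation}\label{stationarity}
\lambda_a\rho=\sum_{j\in\mathcal J}\tau_j^2(\omega_j-\lambda_a)\quad{\rm with}\quad\tau_j=a_j\sqrt{p_j}.
\end{equation}
Let $(\varepsilon_j,\varepsilon_j')$, $j\in\mathcal J$, be independent pairs of symmetric signs with correlations $\kappa_j=(\lambda_a/\omega_j)^{1/2}$, and set
\begin{displaymath}
B=\sum_{j\in\mathcal J}\tau_j\varepsilon_je_j\in\mathcal B(a)\quad{\rm and}\quad Y=\sum_{j\in\mathcal J}\frac{\tau_j}{\kappa_j}\varepsilon_j'e_j.
\end{displaymath}
The pair $(B,Y)$ has level $\sum_j\tau_j^2(\kappa_j^{-2}-1)$, which equals $\rho$ by (\ref{stationarity}). By Proposition \ref{copies}, and by (\ref{stationarity}) again,
\begin{displaymath}
\E(\mathcal R'(\widetilde d,B))\geqslant\sum_{j\in\mathcal J}\omega_j^2\tau_j^2(1-\kappa_j^2)
=\lambda_a^2\rho+\sum_{j\in\mathcal J}\tau_j^2(\omega_j-\lambda_a)^2=\Phi_a(\lambda_a).
\end{displaymath}
{\bf Step 2.} For any $j\in\mathbb N^*$, the estimator $\widetilde b=\omega_j^{-1}\langle\widetilde d,\varphi_j\rangle e_j$ satisfies
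\begin{equation}\label{reduction}
\|\widetilde d-b'\|\geqslant\omega_j\|\widetilde b-b\|\textrm{ $;$ }\forall b\in\mathbb Re_j.
\end{equation}
Apply Theorem \ref{main} to $\widetilde b$. Since $\max_\pm\|\pm xe_j-g\|\geqslant|x|$, there exists $c\in[0,1]$ such that
\begin{equation}\label{line}
\max_\pm\mathcal R'(\widetilde d,\pm xe_j)\geqslant\omega_j^2(c^2\rho+(1-c)^2x^2)\textrm{ $;$ }\forall x\in\mathbb R.
\end{equation}
Taking $x=0$ gives $c\omega_j\leqslant\lambda$, and taking $x=a_j$ gives $\sup_{\mathcal B(a)}\mathcal R'(\widetilde d,\cdot)\geqslant\Phi_{a,j}(c\omega_j)$.

\medskip\noindent
{\bf Step 3 (conclusion).} Assume that $\lambda<\lambda_a$, and choose $j$ such that $\Phi_{a,j}(\lambda)=\Phi_a(\lambda)$. Since $\Phi_{a,j}(\lambda_a)\leqslant\Phi_a(\lambda_a)<\Phi_{a,j}(\lambda)$, the convex function $\Phi_{a,j}$ decreases on $[0,\lambda]$. So, Step 2 gives $\sup_{\mathcal B(a)}\mathcal R'(\widetilde d,\cdot)\geqslant\Phi_a(\lambda)$. For $\lambda=\lambda_a$, this inequality is Step 1. Finally, if $\lambda>\lambda_a$, then
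\begin{displaymath}
\Phi_a(\lambda)\leqslant\lambda^2\rho+\Phi_a(\lambda_a)\leqslant2\sup_{b\in\mathcal B(a)}\mathcal R'(\widetilde d,b)
\end{displaymath}
by Step 1, and because $0\in\mathcal B(a)$. In each case, (\ref{upper}) concludes the proof.
\end{proof}

\begin{remark}
By (\ref{simultaneous}), no data-driven procedure gains more than a factor $2$, on any of these ellipsoids, over one linear estimator with a fixed tuning parameter. However, the drift-by-drift domination of Theorem \ref{main} fails for $b_0'$, even up to a constant. Indeed, for $j\geqslant2$, consider the three drifts $-\sqrt\rho\,e_j$ and $\sqrt\rho\,(e_j\pm2\omega_j\omega_1^{-1}e_1)$, and the estimator
\begin{displaymath}
\omega_1\xi\varphi_1+(\omega_1|\xi|-\omega_j\sqrt\rho)\varphi_j\quad{\rm with}\quad\xi=\langle\overline X_w,e_1\rangle.
\end{displaymath}
In the absence of noise it is exact at these three drifts, and it is $\sqrt2\omega_1$-Lipschitz in $\xi$, so its risk there is at most $2\omega_1^2\rho$. The risk of an affine estimator is convex in $b$, and the convex hull of the three drifts contains $\pm\sqrt\rho\,e_j$. By (\ref{line}), this risk is at least $\omega_j^2\rho/2$ at one of the three drifts.
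\end{remark}

\subsection{Back to copies of a (fractional) Brownian motion}
Fix a Gaussian process $Z$ as in Proposition \ref{Gaussian_copies}, and a sequence of matrices $\Gamma_N$ satisfying (\ref{diagonal}) whose effective noise levels $\rho_N$ tend to $0$. The risks $\mathcal R_Z^\psi$ for $b_0$ and $b_0'$ are denoted by $\mathcal R_Z$ and $\mathcal R_Z'$. The following theorem is a local version of Theorem \ref{main}, in directions which may vary with $N$.

\begin{theorem}\label{local}
Let $F$ be a subspace of $\mathbb L^2$, and let $\iota_N:F\to\mathcal H$ be linear maps such that, for every $h\in F$,
\begin{displaymath}
\|\iota_Nh\|=\|h\|\quad\textrm{and}\quad\sqrt{\rho_N}\,\|\iota_Nh\|_{\mathcal H}\longrightarrow0.
\end{displaymath}
For every $b_\star\in\mathcal X$ and every sequence $(\widetilde b_N)$ of estimators, there exist $c\in[0,1]$ and $g\in\mathbb L^2$ such that
\begin{equation}\label{local_bound}
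\limsup_{N\to\infty}\frac{\mathcal R_Z(\widetilde b_N,b_\star+\sqrt{\rho_N}\,\iota_Nh)}{\rho_N}\geqslant c^2+(1-c)^2\|h-g\|^2\textrm{ $;$ }\forall h\in F.
\end{equation}
The same statement holds along any subsequence.
\end{theorem}

\begin{proof}
Let $f(h)$ be the left-hand side of (\ref{local_bound}). Let $B$ be a simple $F$-valued random variable of variance $v>0$, whose values span a space of dimension $d$. Fix $s\in(0,1)$, and let $Y$ be given by Theorem \ref{noise} with $r=1-s$. The pair
\begin{displaymath}
(b_\star+\sqrt{\rho_N}\,\iota_NB,\ b_\star+\sqrt{\rho_N}\,\iota_NY)
\end{displaymath}
has level $(1-s)\rho_N$. Since $Y-B$ is simple and does not depend on $N$, Proposition \ref{Gaussian_copies} applies with $A=A_N\to0$, leading to
\begin{displaymath}
\E(f(B))\geqslant(1-s)^{\frac d2}\frac{(1-s)v}{1-s+v}.
\end{displaymath}
Let $s\to0$, and apply Lemma \ref{separation} with $\mathcal S=F$ and $r=1$. The argument is unchanged along a subsequence.
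\end{proof}

For $F=\mathcal H$ and $\iota_N={\rm Id}$, the normalized risk of $\widehat b_{c,b_\star+\sqrt{\rho_N}g}$ is at most the right-hand side of (\ref{local_bound}). So, affine estimators remain locally asymptotically complete when the law of each copy is known.

Now, for $\beta,L>0$, let $\mathcal B_{\beta,L}$ be the ellipsoid with $a_j=L\omega_j^{-\beta-1}$. It is defined by the Sobolev condition $\sum_j\omega_j^{2\beta}\langle b',\varphi_j\rangle^2\leqslant L^2$. Set
\begin{displaymath}
\mathfrak m_N=L^{\frac{2}{\beta+1}}\rho_N^{\frac{\beta}{\beta+1}}\quad{\rm and}\quad\mathfrak c_\beta=\frac{\beta^{\frac{\beta}{\beta+1}}}{\beta+1}.
\end{displaymath}

\begin{corollary}\label{Sobolev}
Assume that $Z$ is a nonzero multiple of a fractional Brownian motion of Hurst parameter $H\in(0,1)$, and that $\beta>(H-1/2)_+$. Then,
\begin{displaymath}
\inf_{\widetilde d}\sup_{b\in\mathcal B_{\beta,L}}\mathcal R_Z'(\widetilde d,b)\underset{N\to\infty}{\sim}\mathfrak c_\beta\mathfrak m_N.
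\end{displaymath}
Moreover, if $\limsup_N\mathfrak m_N^{-1}\sup_{b\in\mathcal B_{\beta,L}}\mathcal R_Z'(\widetilde d_N,b)\leqslant M<\infty$, then
\begin{equation}\label{no_adaptation}
\liminf_{N\to\infty}\frac{\mathcal R_Z'(\widetilde d_N,0)}{\mathfrak m_N}\geqslant\frac14(4M)^{-\frac1\beta}.
\end{equation}
Both assertions also hold for $\mathcal R'$.
\end{corollary}

\begin{proof}
First, maximizing $\omega\mapsto(\omega-\lambda)\omega^{-\beta-1}$ gives
\begin{displaymath}
\Phi_a(\lambda)\leqslant\lambda^2\rho_N+L^2\beta^{2\beta}(\beta+1)^{-2\beta-2}\lambda^{-2\beta},
\end{displaymath}
and the minimum of the right-hand side over $\lambda>0$ is $\mathfrak c_\beta\mathfrak m_N$. By (\ref{upper}), and since $\mathcal R_Z'\leqslant\mathcal R'$, only the lower bounds on $\mathcal R_Z'$ remain to be proved.

By the harmonizable representation of the fractional Brownian motion, whose kernel is proportional to $(e^{itx}-1)|x|^{-H-1/2}$, every $f\in C_c^\infty(\mathbb R)$ with $f(0)=0$ restricts to an element of $\mathcal H$, and
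\begin{displaymath}
\|f\|_{\mathcal H}^2\lesssim\int_{\mathbb R}|x|^{2H+1}|\mathcal Ff(x)|^2dx,
\end{displaymath}
where $\mathcal F$ is the Fourier transform. Taking $f=\chi\sin(\omega_j\cdot)$, with a fixed $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,T]$, gives $\|e_j\|_{\mathcal H}\lesssim\omega_j^{H+1/2}$.

Now, fix $u>0$ and, for $N$ large enough, let $j_N$ be the largest $j$ such that $\omega_j\leqslant u(L^2/\rho_N)^{1/(2\beta+2)}$. Then,
\begin{displaymath}
\omega_{j_N}^2\rho_N\sim u^2\mathfrak m_N,\qquad\pm u^{-\beta-1}\sqrt{\rho_N}\,e_{j_N}\in\mathcal B_{\beta,L},
\end{displaymath}
and $\sqrt{\rho_N}\|e_{j_N}\|_{\mathcal H}\to0$ because $H+1/2<\beta+1$. Consider estimators $\widetilde d_N$ and any subsequence along which $\limsup\mathfrak m_N^{-1}\sup_{\mathcal B_{\beta,L}}\mathcal R_Z'(\widetilde d_N,\cdot)\leqslant M$. Apply (\ref{reduction}) with $j=j_N$, and Theorem \ref{local} with $b_\star=0$, $F=\mathbb Re_1$ and $\iota_Ne_1=e_{j_N}$. Taking $h=\pm u^{-\beta-1}e_1$ and $h=0$, there exists $c\in[0,1]$ such that, along this subsequence,
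\begin{displaymath}
M\geqslant c^2u^2+(1-c)^2u^{-2\beta}\quad{\rm and}\quad\limsup\frac{\mathcal R_Z'(\widetilde d_N,0)}{\mathfrak m_N}\geqslant c^2u^2.
\end{displaymath}
The first inequality gives $M\geqslant u^2/(1+u^{2\beta+2})$, which equals $\mathfrak c_\beta$ for $u^{2\beta+2}=1/\beta$. For $u^{-2\beta}=4M$, it gives $c\geqslant1/2$, and then $c^2u^2\geqslant\frac14(4M)^{-1/\beta}$. Since the subsequence is arbitrary, both lower bounds follow.
\end{proof}

\begin{remark}
Let us compare Corollary \ref{Sobolev} with the results of \cite{MARIE25}.
\begin{enumerate}
\item In the basis $(\varphi_j)$, the projection estimator of \cite{MARIE25} is $\sum_{j\leqslant m}\omega_j\langle\overline X,e_j\rangle\varphi_j$. Its variance is at most $\omega_m^2\mathfrak R_N$, whereas Proposition 4.3 there gives the order $m^3\mathfrak R_N$. So, for a suitable $m$, it reaches the minimax rate when $\rho_N\asymp\mathfrak R_N$.
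\item That proposition assumes $T\sup_t|\E(Z_t^iZ_t^k)|\leqslant\Gamma^{i,k}$ instead of (\ref{condition}), the law of the copies being unspecified. The minimax rate is still $\mathfrak m_N$. Indeed, use Theorem \ref{noise} and the proof of Proposition \ref{copies} with $\Gamma/2$, $h=e_j$, and $B$ uniform on $\{\pm a_je_j\}$. Every $Z^i$ is then a multiple of $e_j$, so the stronger condition holds because $T\|e_j\|_\infty^2=2$. The resulting lower bound $\omega_j^2a_j^2\rho_N/(2a_j^2+\rho_N)$ is of order $\mathfrak m_N$ when $a_j^2\asymp\rho_N$.
\item By (\ref{no_adaptation}), no sequence of estimators reaches the minimax rate for two different values of $\beta$. For instance, for Brownian copies and $\Gamma=\sigma^2I$, the minimax rate is $N^{-\beta/(\beta+1)}$, and reaching it requires knowing $\beta$. For independent Brownian copies, Theorem 4.8 of \cite{MARIE25} gives the rate $N^{-2\beta/(2\beta+1)}$ adaptively. Thus, neither the faster rate nor the adaptation survives if the assumptions made there on the joint law are replaced by (\ref{condition}), even when those on each copy are kept.
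\end{enumerate}
\end{remark}

\end{document}
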